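# Which Networks Admit Delay-agnostic Asynchronous Coordinate Updates?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the plain asynchronous coordinate update, which has no delay-dependent parameter, converges for Euclidean contractions. In our main model the delays are bounded and consist of a fixed latency on each link, a block-dependent computation time, and a jitter whose law is common to all blocks. The random data are i.i.d. over time.

For every latency matrix, a resistor network determines, within a factor $\sqrt3$, the critical contraction modulus below which convergence is guaranteed at all latency scales. For affine operators and symmetric latencies, this modulus is exactly the reciprocal of a Schur multiplier norm. It equals one if and only if the latencies have master-worker form. In that case averaged operators are covered too, although the delays depend on the blocks.

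We also treat strongly convex quadratics with a separable convex regularizer. Here a delay-free step-size suffices, without diagonal dominance, when the link delays are geometric and their means are Euclidean distances.

## 1 Introduction

Gradient methods, splitting methods and linear solvers all search for a fixed point of an operator $T=(T_1,\dots,T_m)$ acting on block vectors $x=(x_1,\dots,x_m)$. If the processors do not wait for each other, block $i$ is updated from old data:

$$x_i(k+1)=T_i\big(x_1(k-a_1),\dots,x_m(k-a_m)\big).\tag{1}$$

Running (1) requires no knowledge of the delays $a_j$. The difficulty is that the operators of optimization are usually contractive in the Euclidean norm, and this does not by itself make (1) converge. On a real machine the delays also have structure. Some blocks take longer to compute, and some pairs of processors are further apart. This paper determines how that structure affects convergence.

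### 1.1 Related work

Under arbitrary delays, the classical condition for (1) is contraction in a block-maximum norm (Chazan & Miranker, 1969; Bertsekas, 1983). A Euclidean modulus $c$ guarantees this when $c<m^{-1/2}$.

ARock (Peng et al., 2016) handles non-expansive operators, using a step-size that decreases with the delay bound. Sun et al. (2017) and Cheung et al. (2021) allow block-dependent delays in minimization, with step-size conditions that involve the delays. Recent work under a delay bound includes accelerated fixed-point methods (Nguyen-Trung & Tran-Dinh, 2025) and linear solvers (Carson & Ma, 2026). Strikwerda (2002) studies linear iterations with random delays.

Our starting point is the DEGAS algorithm of Wu et al. (2023). They show that (1) converges for every $c<1$ if blocks are sampled uniformly, all coordinates of a read have the same delay, and the delays are independent of the blocks. They note that the second condition confines DEGAS to master-worker systems, and that the third can fail when blocks have unequal costs.

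Several of our tools are borrowed:

- The second-moment identity behind the upper bounds comes from Wu et al. (2023). We combine it with small-gain and passivity arguments (Zames, 1966).
- Frequency-domain tests of delay-independent stability are classical for a fixed linear system (Chen & Latchman, 1995). We instead fix the network and vary the operator.
- Latencies that split into a forward and a return part are familiar from congestion control (Johari & Tan, 2001).
- Counterexamples built by convex duality and Lipschitz extension appear in performance estimation (Ryu et al., 2020) and absolute stability (Kharitenko & Scherer, 2024).

### 1.2 Contribution

We assign to each latency matrix a *critical modulus*, below which all Euclidean contractions converge however large the latencies become. Results i)–iii) use the model of Assumptions 1 and 2.

i) We determine the critical modulus of every network within a factor $\sqrt3$ (Theorem 1). For affine operators and symmetric latencies we determine it exactly, and show that no fixed relaxation restores convergence above it (Theorem 2).

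ii) We characterize the networks with critical modulus one. On them, the independence and consistent-read assumptions of DEGAS can be replaced by our model. Averaged operators have an $O(1/k)$ squared-residual bound governed by mean delays (Theorem 3).

iii) A tree of switches of depth $h$ has critical modulus at least $1/(2h+1)$, for any number of processors, and this constant is sharp. On a ring, affine operators tolerate a modulus of order $1/\log m$, but nonlinear ones only of order $m^{-1/2}$ (Theorem 4).

iv) For strongly convex quadratic problems with current own blocks and i.i.d. delays of finite mean, a positivity condition on the delay laws gives a delay-free step-size at every condition number (Theorem 5).

### Notation and Preliminaries

Blocks lie in finite-dimensional Euclidean spaces, and $[m]=\{1,\dots,m\}$. A *$c$-contraction* is a $c$-Lipschitz map with $c<1$. An operator is *pseudo-contractive* with modulus $c<1$ if $\|T(x)-x^\star\|\le c\|x-x^\star\|$ for some $x^\star$ and all $x$. It is *$\alpha$-averaged*, with $\alpha\in(0,1)$, if

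$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-\alpha}{\alpha}\|(\mathrm{Id}-T)x-(\mathrm{Id}-T)y\|^2 .$$

For a sequence $x(\cdot)$ and $a\in\mathbb Z^m$, write

$$x^a(k)=(x_j(k-a_j))_{j\in[m]},\qquad \|x\|_{\ell_2}^2=\sum_k\|x(k)\|^2 .$$

For $\Psi\in\mathbb C^{m\times m}$ and a block matrix $A$, the matrix $\Psi\circ A$ has blocks $\Psi_{ij}A_{ij}$. The *Schur multiplier norm* is

$$\|\Psi\|_S=\max\{\|\Psi\circ A\|:A\in\mathbb C^{m\times m},\ \|A\|\le1\}.$$

We use three standard facts.

- **(F1)** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934).
- **(F2)** For all block sizes, $\|\Psi\circ A\|\le\|\Psi\|_S\|A\|$. If $\Psi\succeq0$ and $A\succeq0$, then $\Psi\circ A\succeq0$ (Paulsen, 2002, Chapters 3 and 8).
- **(F3)** The $n\times n$ triangular matrix of ones has Schur multiplier norm $\Theta(\log n)$ (Kwapień & Pełczyński, 1970).

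## 2 Algorithm and main result

### 2.1 Algorithm

At step $k\ge0$, a random set $S(k)\subseteq[m]$ is activated, and each $i\in S(k)$ receives a delay vector $a^i(k)\in\mathbb N_0^m$. The update is

$$x_i(k+1)=\begin{cases}T_i\big(x^{a^i(k)}(k)\big),& i\in S(k),\\ x_i(k),&\text{otherwise.}\end{cases}\tag{2}$$

The *history* $x(k)$, $k\le0$, is deterministic. It is *constant* if $x(k)=x(0)$ for all $k\le0$.

**Assumption 1.** The data $\big(S(k),(a^i(k))_{i\in S(k)}\big)$ are i.i.d. over $k$, and $p_i=\Pr(i\in S(k))>0$ for every $i$.

Any dependence within one step is allowed. We write $\mathbb E_i$ for the average over the delay vector of block $i$, given that $i$ is active, and put $p=\min_ip_i$.

**Assumption 2 (Network).** The delays are at most $D<\infty$ and split into non-negative integers as

$$a^i_j=\tau_{ij}+\theta^i+b^i_j .$$

The *latency* $\tau_{ij}$ from $j$ to $i$ is fixed. The *computation time* $\theta^i$ has an arbitrary law, which may depend on $i$. Given that $i$ is active, the *jitter* $b^i\in\mathbb N_0^m$ has a law $Q$ that does not depend on $i$.

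We write $\tau_i$ for the $i$th row of $\tau$ and put $\bar D=D+1/p$. The algorithm uses none of these quantities.

#### 2.1.1 Connection with existing works

The stochastic delay model of DEGAS is the case where $S(k)$ is a uniform singleton, $\tau=0$, $b=0$, and the law of $\theta^i$ does not depend on $i$. Our model adds unequal update rates, block-dependent delays, inconsistent reads and link latencies.

Wu et al. (2023) also allow arbitrary delay sequences that are independent of the blocks. Assumption 1 does not cover those.

### 2.2 Convergence analysis

**Definition 1.** The *critical modulus* $c^\star(\tau)$ is the supremum of those $c<1$ for which $\mathbb E\|x(k)-x^\star\|^2\to0$ holds for:

- every $c$-contraction, with any block dimensions;
- every history;
- every law satisfying Assumptions 1–2 with latency matrix $L\tau$, for any $L\in\mathbb N$.

Restricting to affine contractions defines $c^\star_{\rm aff}(\tau)\ge c^\star(\tau)$.

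We describe $c^\star(\tau)$ through a resistor network on the vertices $\{0\}\cup[m]$, where $0$ is the ground. Each resistor $e$ has a cost $\kappa_e(j)$ for each block $j$.

- Each $i\in[m]$ is joined to the ground by a resistor with $\kappa_e(j)=1$ for all $j$.
- For $i\ne i'$ and each value $s$ taken by the entries of $\tau_i-\tau_{i'}$, a resistor joins $i$ to $i'$. It has $\kappa_e(j)=0$ if $\tau_{ij}-\tau_{i'j}=s$, and $\kappa_e(j)=4$ otherwise.

Thus a resistor is charged to those blocks on which the reads of two processors differ after a time shift.

For a potential $\phi\in\mathbb R^m$, set $\phi_0=0$ and let $\nabla_e\phi$ be its difference across $e$. Given conductances $C_e>0$, define the effective resistance and the load of $j$ by

$$\frac1{R_j}=\min_{\phi_j=1}\sum_eC_e(\nabla_e\phi)^2,\qquad \Lambda_j=\sum_eC_e\kappa_e(j).$$

Finally, put

$$\Gamma(\tau)^2=\inf_{C}\ \max_{j\in[m]}R_j\Lambda_j .\tag{3}$$

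We have $\Gamma(L\tau)=\Gamma(\tau)$. The potential $\phi\equiv1$ gives $\Gamma\ge1$. Unit ground conductances, with all others tending to zero, give $\Gamma\le\sqrt m$. For fixed $\lambda$, the condition $R_j\Lambda_j\le\lambda$ is a linear matrix inequality in $C$, so $\Gamma$ can be computed by bisection.

**Theorem 1.** *For every latency matrix,*

$$\frac1{\Gamma(\tau)}\le c^\star(\tau)\le\frac{\sqrt3}{\Gamma(\tau)} .$$

*More precisely:*

*(i) Suppose that Assumptions 1–2 hold with latencies $L\tau$, that $T$ is a $c$-contraction, and that $c\,\Gamma(\tau)<q<1$. Then*

$$\mathbb E\|x(k)-x^\star\|^2\le M\bar D\;2^{-\frac{(1-q^2)k}{3\bar D}}\max_{-D\le l\le0}\|x(l)-x^\star\|^2,\tag{4}$$

*where $M$ depends only on $\tau$, $c$ and $q$.*

*(ii) If $\sqrt3/\Gamma(\tau)<c<1$, there is a $c$-contraction with fixed point $0$ and the following two properties.*

- *With all blocks active, latencies $\tau$, $\theta=0$ and $b=0$, some history gives $\|x(k)\|=1$ for all $k$.*
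- *With any activation law, latencies $L\tau$ for $L\ge2$, $\theta=L-1$ and $b=0$, some unit-norm history gives $\|x(tL)\|=1$ for all integers $1\le t\le L/\lceil3p^{-1}\ln L\rceil$, with probability at least $1-m/L$.*

*Proof.* See Appendix B. ∎

For uniform single-block activation, the bound (4) halves every $O((m+D)/(1-q^2))$ steps. This is the order found for DEGAS, with $q$ in place of $c$.

#### 2.2.1 The exact threshold for affine operators

Define

$$\Psi(\omega)=\big(e^{-\mathrm i\omega\tau_{ij}}\big)_{i,j},\qquad \sigma(\tau)=\max_{\omega\in\mathbb R}\|\Psi(\omega)\|_S .$$

We also consider the *relaxed* update with parameter $\gamma\in(0,1]$. In it, an active block is set to $(1-\gamma)x_i(k)+\gamma T_i(x^{a^i(k)}(k))$.

**Theorem 2.** *We have $c^\star_{\rm aff}(\tau)\ge1/\sigma(\tau)$, with equality if $\tau$ is symmetric. More precisely, under Assumptions 1–2:*

*(i) An affine $c$-contraction with $q=c\,\sigma(\tau)<1$ satisfies (4) with $M=4/(1-q^2)$.*

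*(ii) Let $c<1$. Suppose that $\tau$ is symmetric and $c\,\sigma(\tau)>1$, or that $c>\|\Psi(\omega)\|/m$ for some $\omega$. Then there is a linear $c$-contraction, with blocks of dimension at most four, that has the following property. Fix any $\gamma\in(0,1]$ and any law of the activations, computation times and jitter. For all sufficiently large $L$, the relaxed update with latencies $L\tau$ has unbounded $\mathbb E x(k)$ for some constant history.*

*Proof.* See Appendix C. ∎

#### 2.2.2 Networks that lose nothing

Call $\tau$ *additive* if $\tau_{ij}=u_i+v_j$ for some numbers $u_i,v_j$. This is the master-worker form: every block, including a processor's own, reaches the reader through one hub.

We can then choose $u_i,v_j\in\mathbb N_0$ and absorb them into $\theta^i$ and $b_j^i$. So it suffices to treat $\tau=0$.

**Theorem 3.** *The following are equivalent: $c^\star(\tau)=1$; $c^\star_{\rm aff}(\tau)=1$; $\tau$ is additive. Moreover, under Assumptions 1–2 with $\tau=0$:*

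*(i) A pseudo-contractive operator with modulus $c$ satisfies (4) with $q=c$ and $M=4/(1-c^2)$.*

*(ii) Let $T$ be $\alpha$-averaged with a fixed point $x^\star$, and let the history be constant. Put $\bar\theta=\max_i\mathbb E_i\theta^i$ and $\bar b=\max_j\mathbb E_Qb_j$. Then*

$$\sum_{k\ge0}\sum_bQ(b)\,\mathbb E\|(\mathrm{Id}-T)(x^b(k))\|^2\le\frac{\alpha}{1-\alpha}\Big(\frac1p+\bar\theta+\bar b\Big)\|x(0)-x^\star\|^2 .\tag{5}$$

*If also $p_i<1$ for all $i$, then $x(k)$ converges almost surely to a fixed point.*

*Proof.* See Appendix D. ∎

For uniform single-block activation and consistent reads, (5) gives

$$\min_{l<k}\mathbb E\|(\mathrm{Id}-T)(x(l))\|^2=O\big((m+\bar\theta)/k\big),$$

even though each block has its own delay distribution.

#### 2.2.3 Common architectures

A *tree of depth $h$* has the processors as its leaves, at depth at most $h$. Each edge has an arbitrary non-negative integer latency in each direction, and $\tau_{ij}$ is the total latency of the path from $j$ to $i$. On the ring (with $m\ge4$ even) and on the hypercube, $\tau_{ij}$ is the graph distance.

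**Theorem 4.** *The critical moduli are as in Table 1. The bound for trees is sharp: on the complete $n$-ary tree of depth $h$ with unit latencies and $n\ge3$,*

$$c^\star_{\rm aff}\le\frac1{(2h+1)(1-2/n)} .$$

| Network | Affine contractions | All contractions |
|---|---|---|
| additive | $1$ | $1$ |
| tree of depth $h$ | $\ge 1/(2h+1)$ | $\ge 1/(2h+1)$ |
| ring | $\Theta(1/\log m)$ | between $m^{-1/2}$ and $\sqrt3\,m^{-1/2}$ |
| hypercube | $m^{-1/2}$ | $m^{-1/2}$ |

*Table 1: Architecture and critical modulus.*

*Proof.* See Appendix E. ∎

**Remark 1 (Fresher data can hurt).** Take a single switch, with $\tau_{ij}=2$ for $i\ne j$ and $\tau_{ii}=0$. Its critical modulus tends to $1/3$ as $m$ grows. If every processor uses a two-step-old copy of its own block instead, the matrix becomes additive and the critical modulus rises to $1$. The use of a stale own block in DEGAS is therefore essential to its guarantee.

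## 3 Applications

### 3.1 BCD and ADMM with unequal block costs

The proximal-gradient operator for a convex smooth loss with a separable convex regularizer is averaged at the usual synchronous step-sizes. So is the Douglas–Rachford operator behind consensus ADMM (Bauschke & Combettes, 2011).

Whenever these operators have a fixed point, Theorem 3(ii) applies to the corresponding asynchronous methods of Wu et al. (2023). Under its assumptions, the iterates converge almost surely with unchanged parameters when some partial gradients or proximal maps are slower than others.

### 3.2 Quadratic problems without diagonal dominance

For quadratic losses, many non-additive networks are also harmless. Consider

$$\operatorname*{minimize}_x\ \tfrac12x^\top Hx+g^\top x+\sum_{i=1}^m r_i(x_i),$$

where $H=H^\top\succeq\mu I$, $\mu>0$, and each $r_i$ is proper, closed and convex. Let $x^\star$ be the minimizer and $H_i$ the $i$th block row of $H$. Put

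$$T_i(x)=\operatorname{prox}_{\gamma r_i}\big(x_i-\gamma(H_ix+g_i)\big),\qquad G^2=\sum_i\|H_i\|^2 .$$

Here we drop Assumption 2, so delays may be unbounded. We extend the earlier notation by $\Psi(\omega)_{ij}=\mathbb E_i\,e^{-\mathrm i\omega a^i_j}$.

**Theorem 5.** *Suppose that Assumption 1 holds, the history is constant, $a^i_i=0$, and $\bar a=\max_{i,j}\mathbb E_ia^i_j<\infty$. Suppose also that*

$$\Psi(\omega)+\Psi(\omega)^*\succeq0\qquad\text{for all }\omega\in\mathbb R.\tag{6}$$

*Then for every $0<\gamma\le\mu/(2G^2)$,*

$$\sum_{k\ge0}\mathbb E\|x(k)-x^\star\|^2\le\Big(\frac{2}{\gamma\mu p}+\frac{6G^2\bar a}{\mu^2}\Big)\|x(0)-x^\star\|^2 .$$

*In particular, $x(k)\to x^\star$ almost surely. Condition (6) holds in each of these cases:*

*(a) $a^i_j=|z_i-z_j|$ for integers $z_1,\dots,z_m$.*

*(b) Given that $i$ is active, $a^i_j$ is geometric on $\mathbb N_0$ with mean $\|z_i-z_j\|$, for points $z_1,\dots,z_m$ in a Euclidean space of any dimension.*

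*Proof.* See Appendix F. ∎

The step-size does not depend on the points $z_i$ or on their distances. Case (b) includes equal mean delay on all links, by taking the vertices of a regular simplex.

## 4 Conclusion

For fixed link latencies and random data that are i.i.d. over time, we have located the boundary of delay-agnostic convergence for Euclidean contractions. The guarantee of DEGAS extends exactly to the additive networks. Elsewhere the threshold is given by a resistor network up to a factor $\sqrt3$. For affine operators and symmetric latencies it is given exactly by a Schur multiplier norm.

Three questions remain open:

- Can the factor $\sqrt3$ be removed?
- Under single-block activation, our nonlinear counterexample lasts for a long but finite time. Can it be made permanent, as the affine ones are?
- What happens when delays are correlated over time, as they generally are in a finite pool of workers?

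## A. From a gain inequality to convergence

In the upper bounds we translate so that $x^\star=0$. The following lemma reduces them to a deterministic inequality.

**Lemma 1.** *Let Assumptions 1–2 hold and $T(0)=0$. Suppose that there are $d_i>0$ and $q<1$ such that every finitely supported sequence $x$ satisfies*

$$\sum_id_i\|T_i(x^{\tau_i})\|_{\ell_2}^2\le q^2\sum_jd_j\|x_j\|_{\ell_2}^2 .\tag{7}$$

*Then (4) holds with $M=\dfrac4{1-q^2}\cdot\dfrac{\max_id_i}{\min_id_i}$.*

*Proof.* A time shift does not change an $\ell_2$ norm. The computation time therefore drops out:

$$\mathbb E_i\|T_i(x^a)\|_{\ell_2}^2=\sum_bQ(b)\,\|T_i((x^b)^{\tau_i})\|^2_{\ell_2}.$$

Applying (7) to each $x^b$ gives

$$\sum_id_i\,\mathbb E_i\|T_i(x^a)\|^2_{\ell_2}\le q^2\sum_jd_j\|x_j\|^2_{\ell_2}.\tag{8}$$

Now let $x$ be the trajectory of (2). Put $v_i(k)=\mathbb E\|x_i(k)\|^2$ and $V=\sum_id_iv_i$. The data of step $k$ are independent of the past, so

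$$v_i(k)=\frac{v_i(k)-v_i(k+1)}{p_i}+\mathbb E\,\mathbb E_i\|T_i(x^a(k))\|^2 .$$

Multiply by $d_i$, and sum over $i$ and over $K\le k\le K'$, where $K\ge0$. Apply (8) to the trajectory cut off outside $[K-D,K']$. This gives

$$\sum_{k=K}^{K'}V(k)\le\frac{V(K)}p+q^2\sum_{k=K-D}^{K'}V(k).$$

Hence $Z(K)=\sum_{k\ge K}V(k)$ is finite, and

$$(1-q^2)Z(K)\le\frac{V(K)}p+\sum_{s=1}^DV(K-s).\tag{9}$$

Sum (9) over $K_0\le K<K_0+n$, where $n=\lceil2\bar D/(1-q^2)\rceil$. We obtain

$$(1-q^2)\,n\,Z(K_0+n)\le\bar D\,Z(K_0-D).$$

So $Z$ halves at least every $n+D\le3\bar D/(1-q^2)$ steps, starting from time $-D$. By (9) at $K=0$,

$$Z(-D)\le\frac{2\bar D}{1-q^2}\max_{-D\le l\le0}V(l).$$

Since $V(k)\le Z(k)$, the bound (4) follows. ∎

## B. Proof of Theorem 1

### B.1 Convergence

The costs $\kappa_e$ are the same for $\tau$ and $L\tau$, so we may take $L=1$. Choose conductances with $c^2R_j\Lambda_j\le q^2$ for all $j$.

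For a finitely supported $x$, define one potential $\phi^l$ for each block $l$ by

$$\phi^l_i=\|T_l(x^{\tau_i})\|_{\ell_2}.$$

We claim that every resistor satisfies

$$\sum_l(\nabla_e\phi^l)^2\le c^2\sum_j\kappa_e(j)\|x_j\|^2_{\ell_2}.\tag{10}$$

For a ground resistor, this is $\|T(x^{\tau_i})\|_{\ell_2}\le c\|x\|_{\ell_2}$.

For the resistor joining $i$ and $i'$ with shift $s$, the reverse triangle inequality bounds the left side of (10) by

$$\|T(x^{\tau_i})-T(x^{\tau_{i'}+s\mathbf 1})\|^2_{\ell_2}\le c^2\|x^{\tau_i}-x^{\tau_{i'}+s\mathbf 1}\|^2_{\ell_2}.$$

Block $j$ of the last difference vanishes if $\tau_{ij}-\tau_{i'j}=s$. Otherwise it has norm at most $2\|x_j\|_{\ell_2}$. This proves (10).

Multiply (10) by $C_e$ and sum over $e$. By the definition of $R_l$,

$$\sum_l\frac{(\phi^l_l)^2}{R_l}\le c^2\sum_j\Lambda_j\|x_j\|^2_{\ell_2}\le q^2\sum_j\frac{\|x_j\|^2_{\ell_2}}{R_j}.$$

This is (7) with $d_j=1/R_j$. Lemma 1 gives part (i).

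### B.2 Non-convergence

Step 1 extracts a dual certificate from (3). Step 2 turns it into a contraction with a periodic orbit. Step 3 treats random activation.

Put $\lambda=3/c^2$, so that $\lambda<\Gamma^2$.

**Step 1.** We find a probability vector $\beta$ and potentials $\phi^l\in[0,1]^m$, with $\phi^l_l=1$, such that

$$\lambda\sum_l\beta_l(\nabla_e\phi^l)^2\le\sum_j\beta_j\kappa_e(j)\qquad\text{for every }e.\tag{11}$$

Let $\mathcal Z$ be the convex hull of the vectors $\big(\lambda(\nabla_e\phi)^2-\kappa_e(j)\big)_e$, where $j\in[m]$, $\phi\in[0,1]^m$ and $\phi_j=1$. This set is compact.

Suppose that $\mathcal Z$ misses the non-positive orthant. By separation, some $C\ge0$ has $\langle C,z\rangle>0$ on $\mathcal Z$. By compactness we may take all $C_e>0$. Truncating a potential to $[0,1]$ does not increase any $|\nabla_e\phi|$, so the minimum defining $R_j$ is attained in $[0,1]^m$. It follows that $\lambda/R_j>\Lambda_j$ for all $j$, contradicting $\lambda<\Gamma^2$.

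Hence some convex combination of these vectors is non-positive. Let $\beta_l$ be its total weight on the index $l$. Let $\phi^l$ be the weighted average of the corresponding potentials, or $\mathbf 1$ if $\beta_l=0$. Jensen's inequality gives (11).

**Step 2.** Put $\bar\tau=\max_{i,j}\tau_{ij}$ and $N=2\bar\tau+1$. Each block is $\mathbb R^N$, with standard basis $f_t$ indexed modulo $N$. Define a periodic sequence of unit vectors by

$$\xi_j(t)=\sqrt{\beta_j}\,f_t .$$

Let $\pi_l(i,t)$ be the law of $t+1-\tau_{ij}+\tau_{lj}$ modulo $N$, when $j$ is drawn from $\beta$. Let $u_l(i,t)\in\mathbb R^N$ be its entrywise square root, which is a unit vector. Prescribe

$$T(0)=0,\qquad T_l\big(\xi^{\tau_i}(t)\big)=\sqrt{\beta_l}\;\phi^l_i\;u_l(i,t).\tag{12}$$

We check the Lipschitz condition for two pairs $(i,t)$ and $(i',t')$. Choose $s\in[-\bar\tau,\bar\tau]$ with $s\equiv t-t'\pmod N$, and put

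$$\Delta=\beta\{j:\tau_{ij}-\tau_{i'j}\ne s\}.$$

By the choice of $N$, we have $t-\tau_{ij}\equiv t'-\tau_{i'j}$ exactly when $\tau_{ij}-\tau_{i'j}=s$. Therefore

$$\|\xi^{\tau_i}(t)-\xi^{\tau_{i'}}(t')\|^2=2\Delta$$

and

$$\|u_l(i,t)-u_l(i',t')\|^2\le\|\pi_l(i,t)-\pi_l(i',t')\|_1\le2\Delta .$$

From (11) we obtain

$$\sum_l\beta_l(\phi^l_i-\phi^l_{i'})^2\le\frac{4\Delta}\lambda,\qquad \sum_l\beta_l\phi^l_i\phi^l_{i'}\le\frac1\lambda .$$

The first inequality is trivial if $i=i'$. If $i\ne i'$ and $s$ is not an entry of $\tau_i-\tau_{i'}$, then $\Delta=1$, and any resistor between $i$ and $i'$ gives it. The second follows from the ground resistors and Cauchy–Schwarz.

For unit vectors $u,u'$ and scalars $\phi,\phi'$,

$$\|\phi u-\phi'u'\|^2=(\phi-\phi')^2+\phi\phi'\|u-u'\|^2 .$$

So the two prescribed values in (12) are at squared distance at most $6\Delta/\lambda=c^2\cdot2\Delta$. In particular, (12) is well defined when two arguments coincide. Each prescribed value also has squared norm at most $1/\lambda\le c^2$, which gives the Lipschitz condition against $0$. By (F1), $T$ extends to a $c$-contraction.

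Since $u_l(l,t)=f_{t+1}$ and $\phi^l_l=1$,

$$T_l\big(\xi^{\tau_l}(t)\big)=\xi_l(t+1).\tag{13}$$

Thus $\xi$ is a trajectory when all blocks are active.

**Step 3.** Take latencies $L\tau$, $\theta=L-1$, $b=0$, and the history $x(k)=\xi(\lceil k/L\rceil)$. Put $W=\lceil3p^{-1}\ln L\rceil$.

With probability at least $1-mL^2e^{-pW}\ge1-m/L$, every block is activated in every window of $W$ consecutive steps among $0,\dots,L^2-1$. On this event we show by induction on $t\le L/W$ that

$$x(k)=\xi(t)\qquad\text{for }(t-1)L+tW\le k\le tL .$$

For such $k$, block $i$ was last activated at some $k'\in[k-W,k-1]$. It then read block $j$ at time $k'+1-L(1+\tau_{ij})$. With $t'=t-1-\tau_{ij}$, that time lies in

$$\big[(t'-1)L+(t-1)W+1,\ t'L\big].$$

The value read is therefore $\xi_j(t')$. This follows from the history if $t'\le0$, and from the induction hypothesis otherwise. By (13), $x_i(k)=\xi_i(t)$. ∎

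## C. Proof of Theorem 2

**Part (i).** Let $T(x)=Ax$ with $\|A\|\le c$, and let $\hat x(\omega)=\sum_kx(k)e^{-\mathrm i\omega k}$. The sequence $(T_i(x^{\tau_i}))_i$ has Fourier transform $(\Psi(\omega)\circ A)\hat x(\omega)$. Parseval's identity and (F2) give (7) with $d_i=1$ and $q=c\,\sigma(\tau)$. Since $\sigma(L\tau)=\sigma(\tau)$, Lemma 1 applies at every scale.

**Part (ii), Step 1.** We find $\omega$, a complex block matrix $B$ with $\|B\|\le1$, a vector $w\ne0$, and $\lambda>1/c$ such that

$$\big\|\big((\Psi(\omega)\circ B)w\big)_i\big\|\ge\lambda\|w_i\|\qquad\text{for all }i.\tag{14}$$

Suppose first that $\tau$ is symmetric. Choose $\omega$ and $B_0\in\mathbb C^{m\times m}$ with $\|B_0\|=1$ and $\|\Psi\circ B_0\|=\sigma$. Take unit singular vectors $u,v$, so that

$$(\Psi\circ B_0)v=\sigma u,\qquad(\Psi\circ B_0)^*u=\sigma v .$$

Since $\Psi^\top=\Psi$, conjugating the second equation gives $(\Psi\circ B_0^\top)\bar u=\sigma\bar v$. On blocks $\mathbb C^2$, put

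$$B_{ij}=\operatorname{diag}\big((B_0)_{ij},(B_0)_{ji}\big),\qquad w_j=(v_j,\bar u_j).$$

Then $\|B\|=1$ and $((\Psi\circ B)w)_i=\sigma(u_i,\bar v_i)$. So (14) holds with $\lambda=\sigma$.

In the other case, take a singular value decomposition $\Psi=U\Sigma V^*$. Put $B=\overline{UV^*}$ and $w=\mathbf 1$. Then

$$\big((\Psi\circ B)\mathbf 1\big)_i=(U\Sigma U^*)_{ii}\ge\frac{(\Psi\Psi^*)_{ii}}{\|\Psi\|}=\frac m{\|\Psi\|}.\tag{15}$$

So (14) holds with $\lambda=m/\|\Psi\|$.

**Step 2.** Write $E(s)=(e^{-s\tau_{ij}})_{i,j}$. Take $s_0=\varepsilon+\mathrm i\omega$ with $\varepsilon>0$ small. By (14) and continuity,

$$c\,\|((E(s_0)\circ B)w)_i\|\ge\|w_i\|\qquad\text{for all }i .$$

Hence there is a block-diagonal $P$ with $\|P\|\le1$ such that $A=cPB$ satisfies $(E(s_0)\circ A)w=w$. We regard $T(x)=Ax$ as a real linear $c$-contraction.

The entire function $\det(I-E(s)\circ A)$ vanishes at $s_0$. It does not vanish at $s=0$, because $\|A\|<1$.

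**Step 3.** Define the block matrix

$$M_L(s)_{ij}=\Big(1+\frac{e^{s/L}-1}{\gamma p_i}\Big)\delta_{ij}I-e^{-s\tau_{ij}}\;\mathbb E_i\big[e^{-s(\theta^i+b^i_j)/L}\big]A_{ij}.$$

As $L\to\infty$, it converges locally uniformly to $I-E(s)\circ A$. By Hurwitz's theorem, for all large $L$ it is singular at some $s$ with $\operatorname{Re}s>0$.

For a constant history $x_0$, put $\eta(k)=\mathbb Ex(k)-x_0$. Then $\eta(k)=0$ for $k\le0$, and

$$\frac{\eta_i(k+1)-\eta_i(k)}{\gamma p_i}+\eta_i(k)-\sum_jA_{ij}\,\mathbb E_i\,\eta_j(k-a^i_j)=((A-I)x_0)_i .$$

If $\eta$ is bounded, then for every $s$ with $\operatorname{Re}s>0$,

$$M_L(s)\sum_{k\ge0}e^{-sk/L}\eta(k)=\frac{(A-I)x_0}{1-e^{-s/L}} .$$

The matrix $A-I$ is invertible. So if $\eta$ were bounded for every $x_0$, then $M_L(s)$ would be surjective throughout the right half-plane. This is a contradiction. ∎

## D. Proof of Theorem 3

**Part (i) and the equivalence.** For $\tau=0$, pseudo-contractivity is exactly what is needed for (7) with $d_i=1$ and $q=c$. Lemma 1 gives part (i). It follows that $c^\star=c^\star_{\rm aff}=1$ for additive $\tau$.

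If $\tau$ is not additive, then $\tau_{ij}+\tau_{i'j'}\ne\tau_{ij'}+\tau_{i'j}$ for some indices. For a suitable $\omega$, the matrix $\Psi(\omega)$ then has rank at least two. Its Frobenius norm is $m$, so $\|\Psi(\omega)\|<m$. Theorem 2(ii) gives $c^\star\le c^\star_{\rm aff}<1$.

**Part (ii), Step 1.** For a fixed point $y$, define

$$\begin{aligned}\Phi_y(k)={}&\sum_i\frac{\|x_i(k)-y_i\|^2}{p_i}+\sum_i\mathbb E_i\sum_{s=1}^{\theta}\|T_i(x^b(k-s))-y_i\|^2\\&+\sum_j\mathbb E_Q\sum_{s=1}^{b_j}\|x_j(k-s)-y_j\|^2 .\end{aligned}$$

Here $\mathbb E_i$ and $\mathbb E_Q$ average over $(\theta,b)$ with the trajectory held fixed.

Condition on the past $\mathcal F_k$. The three terms have expected increments

$$-\|x(k)-y\|^2+\sum_i\mathbb E_i\|T_i(x^b(k-\theta))-y_i\|^2,$$

$$\mathbb E_Q\|T(x^b(k))-y\|^2-\sum_i\mathbb E_i\|T_i(x^b(k-\theta))-y_i\|^2,$$

$$\|x(k)-y\|^2-\mathbb E_Q\|x^b(k)-y\|^2 .$$

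Adding them and using averagedness,

$$\mathbb E[\Phi_y(k+1)\mid\mathcal F_k]\le\Phi_y(k)-\frac{1-\alpha}\alpha\,\mathbb E_Q\|(\mathrm{Id}-T)(x^b(k))\|^2 .$$

For a constant history, $\Phi_y(0)\le(1/p+\bar\theta+\bar b)\|x(0)-y\|^2$. Summing over $k$ proves (5).

**Step 2.** We follow the stochastic Fejér argument of Combettes & Pesquet (2015). Each $\Phi_y$ is a non-negative supermartingale, so it converges almost surely. The function $\sqrt{\Phi_y(k)}$ is Lipschitz in $y$, uniformly in $k$. Using a countable dense set of fixed points, we conclude that almost surely:

- $\Phi_y(k)$ converges for every fixed point $y$;
- the iterates are bounded;
- $(\mathrm{Id}-T)(x^b(k))\to0$ for every $b$ in the support of $Q$, by (5).

Let $\delta_i(k)$ be the diameter of $\{x_i(k-D),\dots,x_i(k)\}$. Each new value of block $i$ is a member of this set plus a residual that tends to zero. Hence $\delta_i(k+1)\le\delta_i(k)+o(1)$. Also, $\delta_i$ vanishes after block $i$ has been inactive for $D$ consecutive steps.

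Consider the event that blocks $1,\dots,m$, in turn, are each inactive for $D$ consecutive steps. It has positive probability because all $p_i<1$. It therefore occurs infinitely often. Along the end times of these occurrences, every $\delta_i$ tends to zero.

Pass to a subsequence on which $x(k)\to y$. The whole window $x(k-D),\dots,x(k)$ then tends to $y$. So $y$ is a fixed point, and $\Phi_y(k)\to0$ along the subsequence. Since $\Phi_y(k)$ converges, its limit is zero, and $x(k)\to y$. ∎

## E. Proof of Theorem 4

The additive case is Theorem 3.

**Trees: convergence.** Add edges of latency zero so that all leaves have depth $h$. For a node $v$, let $J(v)$ be the set of leaves below it, $\ell_v$ the latency from the root to $v$, and $\tau_{vj}$ the latency from leaf $j$ to $v$. For a finitely supported $x$, put

$$X^v_j(k)=x_j(k+\ell_v-\tau_{vj}).$$

Let $u$ be the parent of $v$. If $j\notin J(v)$, the path from $j$ to $v$ passes through $u$, so $X^v_j=X^u_j$. Hence

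$$\|X^v-X^u\|^2_{\ell_2}\le4\sum_{j\in J(v)}\|x_j\|^2_{\ell_2}.$$

Define $y^r_i=T_i(X^{v})$, where $v$ is the ancestor of $i$ at depth $r$. Then $\|y^0\|_{\ell_2}\le c\|x\|_{\ell_2}$. The sets $J(v)$ at depth $r$ partition $[m]$, so

$$\|y^r-y^{r-1}\|^2_{\ell_2}\le\sum_{v\text{ at depth }r}c^2\|X^v-X^{\mathrm{parent}(v)}\|^2_{\ell_2}\le4c^2\|x\|^2_{\ell_2}.$$

Each $y^h_i$ is a time shift of $T_i(x^{\tau_i})$. Thus (7) holds with $d_i=1$ and $q=(2h+1)c$.

**Trees: sharpness.** Summing the identity in (15) over $i$ shows that $m\|\Psi\|_S$ is at least the sum of the singular values of $\Psi$.

On the complete $n$-ary tree, $m=n^h$. Let $\Pi_r$ be the orthogonal projection onto the vectors that are constant below each node of depth $r$. These projections are nested, and $\Pi_r$ has rank $n^r$.

If the deepest common ancestor of $i$ and $j$ has depth $r$, then $\Psi(\pi/2)_{ij}=(-1)^{h-r}$. Therefore

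$$(-1)^h\Psi(\pi/2)=n^h\Pi_0+2\sum_{r=1}^h(-1)^rn^{h-r}\Pi_r .$$

On the range of $\Pi_0$, the eigenvalue is at least $n^h(1-2/n)$. On the range of $\Pi_r-\Pi_{r-1}$, which has dimension $n^r(1-1/n)$, the eigenvalue has modulus at least $2n^{h-r}(1-1/n)$. Hence

$$\sigma(\tau)\ge1-\tfrac2n+2h\big(1-\tfrac1n\big)^2\ge(2h+1)\big(1-\tfrac2n\big).$$

Theorem 2 gives the claimed bound.

**Ring: all contractions.** The lower bound follows from $\Gamma\le\sqrt m$.

For the upper bound, fix $i\ne i'$. The difference $\tau_{ij}-\tau_{i'j}$ changes sign when $j$ is replaced by its antipode, and it vanishes for at most two $j$. So it takes no value more than $m/2$ times.

Consequently (11) holds with $\lambda=m$, with $\beta$ uniform, and with $\phi^l$ the indicator of $l$. Step 2 of Appendix B.2 then gives a non-convergent $\sqrt{3/m}$-contraction.

**Ring: affine contractions.** The matrix $\Psi(\omega)$ is circulant. Each character gives a Schur multiplier of norm one, so $\|\Psi(\omega)\|_S$ is at most the $\ell_1$ norm of the normalized Fourier coefficients of a row.

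A row consists of two arcs, and on each arc it is a geometric progression with ratio $e^{\pm\mathrm i\omega}$. The $r$th coefficient of either piece has modulus at most

$$\min\Big\{1,\ \frac1{m\,|\sin(\pi r/m\pm\omega/2)|}\Big\}.$$

Summing over $r$ gives $\sigma(\tau)=O(\log m)$.

Conversely, take even rows $i$ and odd columns $j$ in $[1,m/2]$. There,

$$\Psi(\pi/2)_{ij}=\operatorname{sign}(i-j)\,(-\mathrm i)^{i-j}.$$

Up to unimodular row and column factors, this submatrix is twice a triangular matrix of ones minus the all-ones matrix. By (F3), $\sigma(\tau)=\Omega(\log m)$. Theorem 2 completes this case.

**Hypercube.** The matrix $\Psi(\pi/2)$ is a tensor power of $\begin{pmatrix}1&-\mathrm i\\-\mathrm i&1\end{pmatrix}$, so it has norm $\sqrt m$. Theorem 2(ii) gives $c^\star_{\rm aff}\le m^{-1/2}$, and Theorem 1 gives $c^\star\ge m^{-1/2}$. ∎

## F. Proof of Theorem 5

**Step 1: the energy inequality.** Put $e(k)=x(k)-x^\star$ and $V(k)=\sum_i\mathbb E\|e_i(k)\|^2/p_i$. The proximal map is non-expansive, $T(x^\star)=x^\star$, and $a^i_i=0$. Hence

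$$V(k+1)-V(k)\le\sum_i\math6\,\mathbb E_i\big[-2\gamma\langle e_i(k),H_ie^a(k)\rangle+\gamma^2\|H_ie^a(k)\|^2\big],\tag{16}$$

where the outer symbol is the expectation $\mathbb E$ over the trajectory.

Fix $K$. On times $k\le K$, write $e=\tilde e+e^-$, where $\tilde e$ is supported on $[0,K]$ and $e^-$ on $k<0$. Put

$$Y^2=\mathbb E\|\tilde e\|^2_{\ell_2},\qquad F^2=G^2\bar a\,\|e(0)\|^2 .$$

The number $Y$ is finite, since each iterate takes finitely many values. Shift invariance and the constant history give

$$\sum_i\mathbb E\,\mathbb E_i\|H_i\tilde e^{\,a}\|^2_{\ell_2}\le G^2Y^2,\qquad \sum_i\mathbb E_i\sum_{k\ge0}\|H_i(e^-)^a(k)\|^2\le F^2 .$$

**Step 2: positivity.** Put $\Theta=(\Psi+\Psi^*)/2$. By (6) it is positive semidefinite, and it has unit diagonal. By (F2), $\Theta\circ(H-\mu I)\succeq0$, that is, $\Theta\circ H\succeq\mu I$.

The Hermitian part of $\Psi\circ H$ is $\Theta\circ H$. With $\hat e$ the Fourier transform of $\tilde e$, Parseval's identity gives, on every sample path,

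$$\sum_{k,i}\mathbb E_i\langle\tilde e_i(k),H_i\tilde e^{\,a}(k)\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\hat e^*(\Theta\circ H)\hat e\,d\omega\ge\mu\|\tilde e\|^2_{\ell_2}.$$

Sum (16) over $0\le k\le K$, and bound the terms containing $e^-$ by Cauchy–Schwarz. This yields

$$0\le V(0)-2\gamma\mu Y^2+2\gamma FY+2\gamma^2(G^2Y^2+F^2).$$

We have $2\gamma G^2\le\mu$, and $2\gamma\le1/\mu$ because $G\ge\mu$. Also $2FY\le\mu Y^2/2+2F^2/\mu$. Together these give

$$\frac{\gamma\mu}2Y^2\le V(0)+\frac{3\gamma F^2}\mu .$$

Now use $V(0)\le\|e(0)\|^2/p$ and let $K\to\infty$. This proves the stated bound, and almost sure convergence follows from summability.

**Step 3: the two examples.** In case (a), $\Theta_{ij}=\cos(\omega(z_i-z_j))$. This is the Gram matrix of the vectors $(\cos\omega z_i,\sin\omega z_i)$.

In case (b), put $\rho_{ij}=\|z_i-z_j\|$ and $\zeta=1-e^{-\mathrm i\omega}$, so that $\operatorname{Re}\zeta\ge0$. Then

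$$\Theta_{ij}=\operatorname{Re}\frac1{1+\rho_{ij}\zeta}.$$

For $\rho\ge0$, the function $\operatorname{Re}(1+\rho\zeta)^{-1}$ is bounded and harmonic in the right half-plane, and continuous on its closure. Poisson's formula gives a probability measure $\nu_\zeta$, independent of $\rho$, such that

$$\operatorname{Re}\frac1{1+\rho\zeta}=\int\frac{\nu_\zeta(dy)}{1+\rho^2y^2}=\int\!\!\int_0^\infty e^{-u}\,e^{-uy^2\rho^2}\,du\;\nu_\zeta(dy).$$

For $t\ge0$, the Gaussian matrix $(e^{-t\|z_i-z_j\|^2})_{i,j}$ is positive semidefinite (Schoenberg, 1938). The matrix $\Theta$ is a mixture of such matrices, so (6) holds. ∎
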